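# Delay-Energy Trade-off of Network Coding on a Long Relay Chain with Balanced Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless network coding saves energy only when packets wait for one another. The resulting trade-off is known for a single two-way relay. We determine it asymptotically for a chain of $n$ relays in which each of $n$ terminals exchanges Poisson traffic with a gateway, at rate $\lambda$ in each direction. Transmissions are instantaneous and error-free, scheduling is centralized and independent of the payloads, and the relays may use arbitrary zero-error codes. As $n\to\infty$, uniformly over mean delays $D$ with $\lambda D\ge\ln^2n$, the least number of relay transmissions per time $1/\lambda$ is
$$\frac{n(n+1)}2+(1+o(1))\,\frac{\gamma^2}{32\pi}\,\frac{n\ln n}{\lambda D}.$$
The constant $\gamma$ is given by a Monge–Ampère equation, and $2\le\gamma^2\le24/11$.

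In the same regime, knowledge of all future arrivals asymptotically halves the second term. Coding each session separately increases it by a factor of order at least $n/\ln n$.

## I. Introduction

Network coding [1] lets a wireless relay serve two opposite flows with one broadcast. Along a chain of relays this can save half of the transmissions [2], and capacity regions of line networks with several sessions are studied in [3]. When packets arrive at random, the saving has to be paid for with delay.

For a single relay, the trade-off was studied in discrete time in [4] and in continuous time in [5]. Zeng and Chen [6] optimized a family of relay policies, Enhanced Network Coding, under Poisson arrivals. Their curve gives normalized energy $1+(1+o(1))/(8\lambda D)$ for large mean delay $D$. Threshold policies are proved optimal for one relay in [7], where a line network is examined by simulation. In [8], each relay of a line is given a competitive guarantee against the traffic that it receives.

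These results control one queue at a time. In a network with many sessions, a surplus in one session can cancel a deficit in a nearby session, at the price of a few uncoded transmissions. The state is then a whole profile of imbalances along the chain. This paper finds the optimal trade-off, with its leading constant, for a long chain carrying equal-rate Poisson sessions to a gateway. The result (Theorem 3) holds in the idealized model of Section II, for $n\to\infty$ and $\lambda D\ge\ln^2n$. Its lower bound covers nonlinear codes and is attained by XORs of two packets.

The proof turns coding into a transport problem in the plane of time and position. The logarithm is then that of the matching theorem of Ajtai, Komlós and Tusnády [9]. The constant in that theorem was found for quadratic cost in [10]. Armegioiu, Goldman, Grotto and Trevisan [11] found it for all power costs, through a martingale problem and a parabolic Monge–Ampère flow. The same mechanism appears in Section III-D, and we claim no priority for it. When the future is known, our transport problem is an $\ell^1$ analogue of theirs.

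The use of time as a second coordinate goes back at least to Shor [12]. Kanoria [13], [14] applied it to dynamic matching on a line, and showed that ignorance of the future costs at most a constant factor there. In our problem we obtain the sharp causal constant, and the factor is exactly two. A similar factor is familiar from the comparison of filtering with smoothing [15]. The new ingredients here are the sharp causal bounds, an entropy argument that reduces every code to a flow, and a packet policy that realizes the optimal flow without first-order loss.

Section II describes the model. Section III derives the flow and analyzes its cost scale by scale. Section IV proves the lower bound and constructs the policy. Section V evaluates the constant.

## II. System Model

Terminals $0,\dots,n$ and relays $1,\dots,n$ alternate along a line. Terminal $0$ is the gateway. *Cell* $i$ consists of terminal $i$ and those of the relays $i,i+1$ that exist. Two nodes hear each other exactly when they share a cell, so a broadcast of relay $i$ reaches cells $i-1$ and $i$.

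Session $i\in\{1,\dots,n\}$ has downlink packets from the gateway to terminal $i$, and uplink packets in the opposite direction. The arrival counts $A_i^d(t)$ and $A_i^u(t)$ are $2n$ independent Poisson processes of rate $\lambda$. Payloads are independent uniform bit strings of a common length, which is our unit of entropy.

A new packet becomes known in the cell of its source at no cost, and terminals send nothing else. A relay broadcast has the length of one packet and costs one unit of energy. It takes no time and is received without error. Buffers are unlimited and initially empty. For $n=1$ this is the network of [6].

**Definition 1.** A *scheme* specifies the times and order of the broadcasts, their encoding functions, and a delivery time for each packet. These data may depend on the arrival times and on a random seed, but not on the payloads, and they are known to all nodes. Each broadcast is an arbitrary function of what its relay has heard. At its delivery time, each payload must be determined by what its destination knows. A scheme is *causal* if its data up to time $t$ depend only on the seed and the arrivals up to $t$. A *clairvoyant* scheme may use all arrival times.

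Let $Q(t)$ be the number of undelivered packets and $N(t)$ the number of broadcasts up to time $t$. Put
$$\bar Q=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EQ(t)\,dt,\qquad \bar E=\limsup_{T\to\infty}\frac{\mathbb EN(T)}{\lambda T},\qquad X=\lambda\Big(\bar E-\frac{n(n+1)}2\Big).$$
Thus $\bar E$ is the normalized energy and $X$ is the excess energy per unit time. In accordance with Little's law, the mean delay is $\bar Q/(2n\lambda)$. We consider only schemes with finite $\bar Q$ and $\bar E$.

To treat both kinds of scheme together, set
$$\alpha=\begin{cases}1&\text{causal,}\\ 1/2&\text{clairvoyant,}\end{cases}\qquad \Lambda=\frac{\alpha\ln n}{2\pi},\qquad \sigma=\sqrt{2\lambda}.$$
Let $\bar E^{\alpha}_n(D)$ be the infimum of $\bar E$ over schemes of the given kind with mean delay at most $D$. The quantities $\bar E$, $\bar Q$ and $\lambda D$ do not depend on the unit of time. We may therefore give $\sigma$ any value by choosing that unit.

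## III. Delay-energy Trade-off Analysis

### A. Queuing Model

Let $W_i=A_i^d-A_i^u$. For processes $J_1,\dots,J_n$ and $J_{n+1}=0$, define
$$u_i=W_i+J_i-J_{i+1},\qquad z_i=\sum_{x\ge i}u_x=J_i+\sum_{x\ge i}W_x.\tag{1}$$
Under XOR forwarding, $J_i$ counts uplink minus downlink crossings of relay $i$, so it changes only at uncoded transmissions. The next lemma finds such processes for every code. We write $\mathrm{TV}_t$ for total variation on $[0,t]$.

**Lemma 1.** For every scheme there are processes $J_i$, starting at $0$, such that at all times
$$\sum_i|u_i|\le2Q,\qquad |z_i|\le Q,\qquad \sum_i\mathrm{TV}_t(J_i)\le 2N-\sum_i i\,(A_i^d+A_i^u)+nQ .$$
If the scheme is causal, $J_i(t)$ depends only on the seed and the arrivals up to $t$.

*Proof.* Fix the arrivals and the seed. Let $\mathcal T_i$ be the broadcasts of relay $i$ up to time $t$. Let $\mathcal D_i$ and $\mathcal U_i$ be the downlink and uplink payloads of session $i$ up to $t$. Without a subscript they refer to all sessions. Define
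$$R_i=H(\mathcal T_i\mid\mathcal U,\mathcal D_{<i}),\qquad L_i=H(\mathcal T_i\mid\mathcal D,\mathcal U_{<i}),\qquad J_i=L_i-R_i,$$
with $R_{n+1}=L_{n+1}=0$. Then $u_i=a_i-b_i$, where
$$a_i=A_i^d-R_i+R_{i+1},\qquad b_i=A_i^u-L_i+L_{i+1}.$$

Let $d_i$ count the undelivered downlink packets of session $i$. The pair $(\mathcal T_i,\mathcal U)$ determines $\mathcal T_{i+1}$ and everything terminal $i$ knows. Hence
$$R_i=I(\mathcal D_i;\mathcal T_i\mid\mathcal U,\mathcal D_{<i})+H(\mathcal T_i\mid\mathcal U,\mathcal D_{\le i})\ge A_i^d-d_i+R_{i+1},$$
that is, $a_i\le d_i$. Also $\sum_{x\ge i}a_x=\sum_{x\ge i}A_x^d-R_i\ge0$. It follows that $\sum|a_i|\le2\sum a_i^+\le2\sum d_i$.

The triple $(\mathcal T_{i+1},\mathcal D,\mathcal U_{\le i})$ determines $\mathcal T_i$. The same expansion therefore gives $L_i\le A_i^u+L_{i+1}$, that is, $b_i\ge0$. The gateway decodes from $(\mathcal T_1,\mathcal D)$, so $\sum b_i=\sum A_i^u-L_1\le Q-\sum d_i$. The first two claims follow.

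Conditioning on later payloads does not change $R_i$ or $L_i$. So these quantities change only at broadcasts of relay $i$, and each then increases by an amount in $[0,1]$. At such a broadcast,
$$\Delta R_i+\Delta L_i+|\Delta J_i|=2\max(\Delta R_i,\Delta L_i)\le2 .$$
Sum over all broadcasts and use $R_i+L_i\ge\sum_{x\ge i}(A_x^d+A_x^u)-Q$. This proves the third claim. The statement on causality follows from the definitions. ∎

Since $\bar Q<\infty$, there is a sequence $T\to\infty$ along which $\mathbb EQ(T)$ is bounded. Along it,
$$\limsup\frac1T\sum_i\int_0^T\mathbb E|u_i|\,dt\le2\bar Q,\qquad \limsup\frac1T\sum_i\mathbb E\,\mathrm{TV}_T(J_i)\le2X.\tag{2}$$

### B. Why Code Across Sessions?

The direct extension of a single-relay policy serves each session on its own. This is expensive.

**Corollary 1.** Suppose that each session is served by a separate scheme, which uses no payloads of other sessions. If the overall mean delay is at most $D$, then
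$$\bar E\ge\frac{n(n+1)}2+\frac{n^2}{72(2\lambda D+1)}.$$

*Proof.* Pass to a subsequence of the above times $T$ along which the time averages of all sessions converge. Let $\bar Q_i$ be the mean backlog of session $i$. Lemma 1 is pathwise, so it applies to this session alone. It gives $|W_i+J_x|\le Q_i$ for each relay $x\le i$.

Over a window of length $32(\bar Q_i+1)^2/\lambda$, the increment of $W_i$ has variance $v=64(\bar Q_i+1)^2$ and fourth moment at most $4v^2$. By Hölder's inequality its mean absolute value is at least $4(\bar Q_i+1)$. Averaged over windows, the variation of $J_x$ is therefore at least $2(\bar Q_i+1)$.

By Lemma 1, session $i$ has normalized energy at least $i+i/(32(\bar Q_i+1))$. Now sum over $i$ and apply the Cauchy–Schwarz inequality, using $\sum\bar Q_i\le2n\lambda D$ and $\sum\sqrt i\ge\frac23n^{3/2}$. ∎

### C. The Cost of One Range of Scales

Equation (1) is a discrete conservation law, $\partial_tu+\partial_xj=\text{noise}$, with $j=\partial_tJ$. We next show that every solution must fluctuate, and that causality doubles the bound. Points of the plane are written $(t,x)$.

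**Lemma 2.** Let the points $p$ form a Poisson process of intensity $\nu\ge\eta^{-2}$, with independent fair signs $s_p$. Let $\rho_p$ be a probability density determined by $p$, supported within distance $\eta$ of $p$ and at times not earlier than $p$. Let $Y=(u,j)$ be a continuous random field on $[0,1]^2$ such that, in the sense of distributions,
$$\partial_tu+\partial_xj=\nu^{-1/2}\sum_ps_p\rho_p .$$
If $\alpha=1$, assume also that $Y$ and the signed process are adapted to a filtration, and that at each time the future of the signed process is independent of that filtration. Let $w$ be $Y$ minus its mean over the square.

Fix $\delta>0$ and a compact set $\mathcal A$ of positive definite $2\times2$ matrices. If $\eta\le\eta_0(\delta,\mathcal A)$, then with probability at least $1-\delta$,
$$\iint w^{\top}Aw\ge(1-\delta)\,\frac\alpha\pi\sqrt{\det A}\,\ln\frac1\eta\qquad\text{for all }A\in\mathcal A .$$

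*Proof.* First let $A$ be the identity. Put $I=\iint|w|^2$, $M=\lfloor1/\eta\rfloor$ and $\ell=\ln M$. For a function $h$, extended by zero outside the square, put $\xi(h)=\nu^{-1/2}\sum s_ph(p)$ and $\tilde h(p)=\int h\rho_p$. The Poisson moment formulas give
$$\mathbb E\xi(h)^2=\|h\|_2^2,\qquad \mathrm{Cov}\big(\xi(h)^2,\xi(h')^2\big)=2\langle h,h'\rangle^2+\nu^{-1}\!\int h^2h'^2 .$$
All $O_P$ bounds below are uniform under the hypotheses.

*The case $\alpha=1/2$.* For $m\in\{1,\dots,M\}^2$ let $h_m=2\sin(\pi m_1t)\sin(\pi m_2x)$. The fields $\nabla h_m/(\pi|m|)$ are orthonormal and have mean zero. Bessel's inequality gives
$$I\ge\sum_m\xi(\tilde h_m)^2/(\pi|m|)^2 .$$
Since $\|\tilde h_m-h_m\|_2\le C\eta|m|$, removing the tildes changes the square root of this sum by $O_P(1)$. The sum without tildes has mean $\ell/(2\pi)+O(1)$ and variance $O(1)$. This proves the claim.

*The case $\alpha=1$.* For $1\le m\le M$ let $\omega_m=\pi m$ and $e_m(x)=\sqrt2\sin\omega_mx$. Define
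$$u_m=\int ue_m\,dx,\qquad j_m=\int j\sqrt2\cos\omega_mx\,dx,\qquad a_m=\int e_m\,dx .$$
With $h=e_m\mathbf 1_{(0,t]}$, let $B_m(t)=\xi(h)$ and $\tilde B_m(t)=\xi(\tilde h)$. The $B_m$ are orthogonal martingales with predictable variation $t$, and $du_m=\omega_mj_m\,dt+d\tilde B_m$. Set
$$\epsilon_m(t)=\int_0^te^{-\omega_m(t-s)}\,d(B_m-\tilde B_m)(s).$$
This process is adapted. It equals $\xi(h-\tilde h)$ for $h(s,x)=e_m(x)e^{-\omega_m(t-s)}\mathbf 1_{(0,t]}(s)$, so $\mathbb E\epsilon_m(t)^2\le C(\eta+\eta^2m)\le C'\eta$. Hence $\sum_m\int\epsilon_m^2\,dt=O_P(1)$. The processes $U_m=u_m+\epsilon_m$ and $F_m=j_m-\epsilon_m$ satisfy
$$dU_m=\omega_mF_m\,dt+dB_m .$$

By subtracting from $u$ a constant known at time $0$, we may assume $u_1(0)=0$. Let $c$ be the mean of $u$. The equation for $u_1$ gives
$$|c|a_1\le\|u_1-ca_1\|_2+\|u_1\|_2\le(1+\pi)\sqrt I+\|\tilde B_1\|_2 .$$
We need only consider the event $I\le\ell$. On it, $c=O_P(\sqrt\ell)$ and $\sum_m\int U_m^2\,dt=O_P(\ell)$.

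Let $\theta_m(t)=\omega_m^{-1}\tanh(\omega_m(1-t))$, so that $\theta_m'=\omega_m^2\theta_m^2-1$ and $\theta_m(1)=0$. Write $\bar U_m=U_m-ca_m$. Between jumps,
$$(\theta_m\bar U_m^2)'=(F_m+\omega_m\theta_m\bar U_m)^2-\bar U_m^2-F_m^2 .$$
Integrating along each path and adding the jumps, we obtain
$$\int(\bar U_m^2+F_m^2)\,dt\ge\int\theta_m\,d[B_m]+2\int\theta_mU_m(t-)\,dB_m-2ca_m\int\theta_m\,dB_m ,$$
where $[B_m]$ is the sum of the squared jumps.

Now sum over $m$. The left side is at most $(\sqrt I+O_P(1))^2$. The first term on the right has mean $\ell/\pi+O(1)$ and variance $O(\ell^2/\nu)$. The second is a local martingale with predictable variation at most $\sum\int U_m^2\,dt$. Stopping when this variation reaches a large multiple of $\ell$ shows that it is $O_P(\sqrt\ell)$ on our event. The third is $|c|\,O_P(1)$. Thus $I\ge\ell/\pi-O_P(\sqrt\ell)$.

*General $A$.* By a finite net and scaling, it suffices to treat one matrix with $\det A=1$. Write $A=S^\top S$ with $S$ lower triangular and of positive diagonal. The map $\zeta\mapsto S\zeta$ preserves area and the order of times. So $SY(S^{-1}\zeta)$ satisfies an equation of the same kind on a parallelogram of area one.

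Fill all but an arbitrarily small part of this parallelogram with finitely many disjoint axis-parallel squares. Rescaling a square of side $s$, without rescaling the values of the field, replaces $\nu$ by $\nu s^2$ and $\eta$ by $\|S\|\eta/s$. Apply the identity case on each square and add the results. ∎

### D. Combining the Scales

Lemma 2 bounds the determinant of the covariance added at each scale, but leaves its shape free. The best sequence of shapes is described by a Monge–Ampère equation, as in [11].

We use the following result [16, Theorem 1.1]. On a bounded convex domain, and for $r>0$, the equation $\det\nabla^2v=|v|^{-r}$ with zero boundary values has a unique convex solution that is smooth inside and continuous up to the boundary. Take $r=2$ and $\varphi=-\sqrt2\,v$.

**Definition 2.** Let $\Omega=(-1,1)^2$, and let $\varphi$ be the positive concave solution of
$$\varphi^2\det\nabla^2\varphi=4\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\partial\Omega .$$
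Put $\gamma=\varphi(0)$ and $V(y,\tau)=\max_{q\in\bar\Omega}\big(q\cdot y+\sqrt\tau\,\varphi(q)\big)$.

By symmetry, $\gamma=\max\varphi$. The function $V$ is convex in $y$, and
$$V(y,\tau)\ge V(y,0)=\|y\|_1,\qquad V(y,1)\ge V(0,1)=\gamma .$$

**Lemma 3.** For $\tau>0$, $V$ is smooth, $\nabla_y^2V$ is positive definite, and
$$\partial_\tau V=\sqrt{\det\nabla_y^2V}=\min_{\Sigma>0,\ \det\Sigma=1}\tfrac12\operatorname{tr}(\Sigma\nabla_y^2V).\tag{3}$$

*Proof.* Suppose that a maximizer $q_0$ lies on $\partial\Omega$. Then $\varphi(q)\le C|q-q_0|$. Take a triangle with one vertex at $q_0$ and two in $\Omega$. Concavity gives $|\nabla\varphi(q)|\le\varphi(q)/\operatorname{dist}(q,\partial\Omega)$, which is bounded on the triangle. As $\nabla\varphi$ is injective, $\det\nabla^2\varphi$ is integrable there. But $4\varphi^{-2}\ge c|q-q_0|^{-2}$ is not.

So the maximizer $q$ is interior, and it is smooth in $(y,\tau)$ by the implicit function theorem. We get $\partial_\tau V=\varphi(q)/(2\sqrt\tau)$ and $\nabla_y^2V=(-\sqrt\tau\,\nabla^2\varphi(q))^{-1}$, which gives the first equality. The second is the arithmetic–geometric mean inequality. ∎

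For a probability density $f$ on $\mathbb R$, put
$$\Sigma(f)=2\pi\int\begin{pmatrix}1&v\\v&v^2\end{pmatrix}f(v)^2\,dv .$$

**Lemma 4.** For every $\varepsilon>0$ there are an integer $K$, a finite set of smooth compactly supported densities, and rules for choosing among them, with the following properties. Let $G_k$ be independent standard Gaussian vectors in $\mathbb R^2$, and let
$$y_K=0,\qquad y_{k-1}=y_k+K^{-1/2}\Sigma(f_k)^{1/2}G_k\quad(k=K,\dots,1).$$
The density $f_K$ is fixed. For $k<K$, $f_k$ is a function of $(y_{K-1},\dots,y_k)$ that is constant on each part of a finite partition into products of intervals. Finally, $\mathbb E\|y_0\|_1\le\gamma+\varepsilon$.

*Proof.* First allow arbitrary covariances of determinant one in place of $\Sigma(f_k)$. Let $\hat V(y,\tau)=V(y,\tau+\delta)$, which is smooth and globally Lipschitz for $\tau\ge0$. On $[-M,M]^2\times[0,1]$ the minimizer in (3) for $\hat V$ is continuous. So there is a step function $\Sigma(y,\tau)$ of determinant one with
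$$\tfrac12\operatorname{tr}(\Sigma\nabla^2\hat V)\le\partial_\tau\hat V+\delta .$$
Use $\Sigma(y_k,k/K)$ until the chain first leaves $[-M,M]^2$, and the identity afterwards.

By Taylor's formula, each step before the exit raises the conditional mean of $\hat V(y_k,k/K)$ by at most $\delta/K+O(K^{-3/2})$. The stopped chain therefore has mean norm at most $\gamma\sqrt{1+\delta}+\delta+O(K^{-1/2})$. For large $K$, Markov's inequality shows that the exit probability is $O(1/M)$. The steps after an exit add at most $2$ to the conditional mean norm. Choose $\delta$ small, $M$ large, and then $K$ large.

Every covariance $\Sigma$ of determinant one equals $\Sigma(f)$ for the Cauchy density
$$f(v)=\frac{\kappa}{\pi(\kappa^2+(v-\beta)^2)},\qquad\kappa=\frac1{\Sigma_{11}},\quad\beta=\frac{\Sigma_{12}}{\Sigma_{11}} .$$
Indeed, $\int f^2=1/(2\pi\kappa)$ and $\int(v-\beta)^2f^2=\kappa/(2\pi)$. Truncate these finitely many densities smoothly and renormalize them, keeping the same rules. The covariances change arbitrarily little, and $\mathbb E\|y_0\|_1$ depends continuously on them. ∎

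## IV. Optimal Delay-energy Trade-off

### A. Lower Bound

**Theorem 1.** As $n\to\infty$, uniformly in $\sigma\ge1$ and over all schemes of the kind specified by $\alpha$,
$$\bar Q+X\ge\big(\tfrac12\gamma-o(1)\big)\,n\sigma\sqrt\Lambda .$$

*Proof.* Identify cell $i$ with the interval $(i-\frac12,i+\frac12]$. Place each arrival of session $i$ at an independent uniform position in this interval, with sign $+$ for downlink and $-$ for uplink. This gives a Poisson process of intensity $\sigma^2$ with fair signs.

Take the processes of Lemma 1. Let $u(t,x)=u_i(t)/\sigma$ on cell $i$. Let $J(t,\cdot)$ interpolate linearly the values $J_i(t)/\sigma$ at the points $i-\frac12$. By (1), the vector measure $Y_0=(u,\partial_tJ)$ has divergence $\sigma^{-1}\sum s_p\rho_p$, where $\rho_p$ is uniform on the cell of $p$ at its arrival time.

Write the expected $\ell^1$ mass of $Y_0$ up to time $T$ as $\mathcal C\,nT\sqrt\Lambda$. By (2), it suffices to prove $\mathcal C\ge\gamma-o(1)$ uniformly for $T\ge n$. We may assume $\mathcal C\le\gamma$.

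*Choice of parameters.* Fix $\varepsilon>0$. Let $\tilde V$ be a mollification of $V(y,\tau+\varepsilon)$ in all variables, with radius $\varepsilon/2$. For $\tau\in[0,1]$ it is convex in $y$ and lies within $C\sqrt\varepsilon$ of $V$. Its derivatives of orders one to three are bounded by a constant $C_\varepsilon$. By (3) and the concavity of $\sqrt{\det}$,
$$\partial_\tau\tilde V\le\sqrt{\det\nabla_y^2\tilde V}.\tag{4}$$
Next fix a small $\delta>0$, and let $\mathcal A=\{A>0:\|A\|\le C_\varepsilon,\ \det A\ge\delta^2\}$. Then fix a large number $b$. Let $K$ be the largest integer with $b^K\le n/\ln n$, and put $\Lambda'=\alpha K\ln b/(2\pi)\sim\Lambda$.

*Successive averages.* For $1\le k\le K$, let $U_k,U_k'$ be independent and uniform on $[0,b^k]^2$. Let $Y_k$ be the convolution of $Y_{k-1}$ with the law of $U_k+U_k'$. Let $Z_K$ be an independent uniform point of $[6b^K,T]\times[6b^K,n]$, and put
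$$Z_{k-1}=Z_k-U_k-U_k',\qquad y_k=Y_k(Z_k)/\sqrt{\Lambda'} .$$
Every $Z_k$ has density at most $(1+o(1))/(nT)$. Hence $\mathbb E\|y_1\|_1\le\mathcal C+o(1)$.

*One step.* Let $1\le k<K$. Given $Z_{k+1}$ and $U_{k+1}'$, the point $Z_k$ is uniform on a square of side $b^{k+1}$. Rescale this square to $[0,1]^2$. There $Y_k$ satisfies the hypotheses of Lemma 2, with $\eta=8/b$ and $\nu=\sigma^2b^{2k+2}$. In the causal case it is adapted, because the convolutions use only earlier times.

On the square write $Y_k/\sqrt{\Lambda'}=\bar y+w$, where $\bar y$ is the mean. For large $b$, the following two statements hold together with probability at least $1-2\delta$.

1. $\iint w^\top Aw\ge2(1-2\delta)\sqrt{\det A}/K$ for every $A\in\mathcal A$.
2. The Lipschitz constant of $w$ is at most $Cb^3/\delta$.

The first is Lemma 2. For the second, the density of $U_k+U_k'$ has Lipschitz constant $O(b^{-3k})$. The mass of $Y_{k-1}$ that influences the square has expectation $O(b^{2k+2}\sqrt{\Lambda'})$. After rescaling, the Lipschitz constant of $w$ thus has expectation $O(b^3)$, and Markov's inequality applies.

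Let $A=\nabla_y^2\tilde V(\bar y,k/K)$. Suppose that both statements hold and that $A\in\mathcal A$. Choose $\theta\in(0,1]$ so that $\theta w$ gives equality in statement 1 for this $A$. Then $\theta w$ has mean square $O(1/K)$ and a bounded Lipschitz constant, so $\sup|\theta w|=o(1)$. Since $w$ has mean zero, convexity and Taylor's formula give
$$\iint\tilde V(\bar y+w,\tfrac kK)\ge\iint\tilde V(\bar y+\theta w,\tfrac kK)\ge\tilde V(\bar y,\tfrac kK)+\frac{(1-2\delta)\sqrt{\det A}-o(1)}K .$$
In all other cases, Jensen's inequality bounds the left side below by $\tilde V(\bar y,k/K)$.

Take expectations and use (4). The average of $\bar y$ over $U_{k+1}'$ is $y_{k+1}$, so another use of Jensen's inequality gives
$$\mathbb E\tilde V(y_k,\tfrac kK)\ge\mathbb E\tilde V(y_{k+1},\tfrac{k+1}K)-\frac{C'_\varepsilon\delta+o(1)}K ,$$
uniformly in $k$. Summing over $k$ and using $V(\cdot,1)\ge\gamma$, we obtain
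$$\mathcal C\ge\gamma-C\sqrt\varepsilon-C'_\varepsilon\delta-o(1).$$
Let $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. ∎

### B. Spreading the Imbalance

We first construct a real-valued solution of (1). The imbalance caused by each arrival spreads along the chain with a nearly Cauchy distribution of velocities. This distribution changes $K-1$ times as the arrival ages, according to Lemma 4.

Fix the rules of that lemma, and let $g_1,g_2>0$ be the mean absolute values of the two coordinates of $y_0$. From now on, constants may depend on these rules.

**Lemma 5.** Let $\sigma\ge\ln^{4/3}n$ and $n^2\le T\le n^2+1$. There are continuously differentiable processes $J_i$ on $[0,T]$, with $J_i(0)=0$, that depend only on the arrivals in $[0,T]$ and are causal if $\alpha=1$. With $u_i,z_i$ as in (1), the following hold uniformly as $n\to\infty$.

(a) The averages of $\mathbb E|u_i(t)|$ and $\mathbb E|\dot J_i(t)|$ over $i$ and $t$ are $(g_1+o(1))\sigma\sqrt\Lambda$ and $(g_2+o(1))\sigma\sqrt\Lambda$, respectively.

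(b) For $i<n$ and $|t-t'|\le1$,
$$\mathbb Eu_i(t)^2\le C\sigma^2\Lambda,\qquad\mathbb E(u_i(t)-u_i(t'))^2\le C\sigma^2,\qquad\mathbb E\max_x|z_x(t)|\le Cn\sigma\Lambda^{1/4}.$$

(c) For each fixed $c>0$, the event $|J_i(t+2/\sigma)-J_i(t)|>c\sigma$ has probability $O(e^{-\sigma})$. For $i<n$, so does the event $|u_i(t)|>c\sigma^2$.

*Proof.* An arrival $p$ has a time $t_p$, a session $x_p\in\{1,\dots,n\}$ and a sign $s_p$. Its age at time $t$ is $a=t-t_p$, which may be negative. Let $\alpha_p=1$ if $t_p\le n$, and $\alpha_p=\alpha$ otherwise. Put $c_p(a)=\alpha_p-\mathbf 1\{a<0\}$. In the causal case this vanishes for $a<0$.

*Choice of densities.* Let $r_k=n^{k/K}$. For each density $f$ of the finite set, define
$$G^{k,f}(t,x)=\frac1{\sigma\sqrt\Lambda}\sum_{p:\ r_{k-1}<|a|\le r_k}\frac{s_pc_p(a)}{|a|}\binom1vf(v),\qquad a=t-t_p,\quad v=\frac{x-x_p}a .$$
At a point $\zeta=(t,x)$, run the rules of Lemma 4 with increments $G^{k,f_k}(\zeta)$. This defines densities $f_k(\zeta)$, each depending only on the fields $G^{m,f}(\zeta)$ with $m>k$.

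For each $k$, tile $[0,\infty)\times[1,\infty)$ by square blocks of side $r_k\ln n$. Let $f_{k,p}$ be the value of $f_k$ at the corner, with smallest coordinates, of the block containing $(t_p,x_p)$. For $\alpha=1$ this choice is causal.

*The flow.* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $\chi_1(a)=\chi(|a|/r_1)$, and $\chi_k(a)=\chi(|a|/r_k)-\chi(|a|/r_{k-1})$ for $k>1$. Define
$$\Psi_p(a,x)=c_p(a)\sum_{k=1}^K\chi_k(a)\int\mathbf 1\{av>x\}f_{k,p}(v)\,dv,$$
$$z_i(t)=\sum_ps_p\Psi_p\big(t-t_p,\ i-\tfrac12-x_p\big),\qquad J_i=z_i-\sum_{x\ge i}W_x .$$
For small $|a|$, the summand in $z_i$ is $s_pc_p(a)\mathbf 1\{x_p\ge i\}$. Its jump cancels the jump of $\sum_{x\ge i}W_x$. So $J_i$ is smooth, and the choice of $\alpha_p$ gives $J_i(0)=0$.

*Moments and tails.* For a deterministic kernel $h$, put $\|h\|^2=\sum_x\int h(t,x)^2dt$. The sum $\sum s_ph(p)$ has variance $\sigma^2\|h\|^2$, and Bernstein's inequality gives
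$$\Pr\Big(\Big|\sum s_ph(p)\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sigma^2\|h\|^2+2\|h\|_\infty y}\Big).\tag{5}$$

Separate from $\Psi_p$ the term $c_p(a)\chi(|a|/n)\mathbf 1\{x<0\}$, which does not depend on the chosen densities. What remains at level $k$ is supported in $|x|\le C|a|\le Cr_k$, so it involves at most four blocks. Sum over the levels, these blocks, and the possible densities. Each quantity below is then bounded by $O(1)$ terms $|\sum s_ph(p)|$ with deterministic kernels.

- For $z_i$, the kernels are bounded and vanish for $|a|>n$. Thus $\|h\|^2=O(n^2)$.
- For $u_i$ with $i<n$, and for $\dot J_i$, the level-$k$ kernels are $O((1+|a|)^{-1})$ and are supported on $O(1+|a|)$ sessions at each age. Thus $\|h\|^2=O(\ln n)$. The separated term contributes a kernel of norm $O(1)$ to $\dot J_i$. For $u_i$ we do not separate it, since the difference $z_i-z_{i+1}$ is already localized.
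- For $u_i(t)-u_i(t')$ with $i<n$ and $|t-t'|\le1$, the kernels are $O((1+|a|)^{-2})$ on supports of the same size. Thus $\|h\|^2=O(1)$.

These bounds prove the first two claims of (b). They also give $\mathbb E\dot J_i^2\le C\sigma^2\Lambda$ and $\mathbb Ez_i^2\le C\sigma^2n^2$. The last claim of (b) follows from
$$\max_iz_i^2\le z_n^2+2\Big(\sum_iz_i^2\Big)^{1/2}\Big(\sum_{i<n}u_i^2\Big)^{1/2}.$$
The kernels of $J_i(t+2/\sigma)-J_i(t)$ have $\|h\|^2=O(\Lambda/\sigma^2)$ and $\|h\|_\infty=O(1/\sigma)$. By (5), both events in (c) have probability $O(\exp(-c'\sigma^2/\Lambda))$. This proves (c), since $\sigma/\Lambda\to\infty$.

*The limit law.* Call $\zeta=(t,i)$ *regular* if

- $3n\le t\le T-n$ and $n/\ln n\le i\le n-n/\ln n$, and
- for each $k<K$, its distance from the boundary of its level-$k$ block exceeds $Cr_k$.

All but a fraction $o(1)$ of the points are regular. Let $\zeta$ be regular, and let $\zeta_k$ be the corner of its level-$k$ block.

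The level-$k$ kernel of $(u_i,\dot J_i)$ differs from that of $\sigma\sqrt\Lambda\,G^{k,f}(\zeta)$ by a kernel of norm $O(1)$. Indeed, discretization in $x$ contributes $O(a^{-2})$ for $|a|\ge1$, and each cutoff acts only while $|a|$ changes by a factor of two. Hence
$$\frac{(u_i,\dot J_i)}{\sigma\sqrt\Lambda}=\sum_kG^{k,f_k(\zeta_k)}(\zeta)+o_{L^2}(1).\tag{6}$$

The vectors $G^{k,f}(\zeta)$ for different $k$ use disjoint sets of arrivals, so they are independent. Their coefficients tend to zero uniformly. By Riemann sums and the identity $\alpha^2+(1-\alpha)^2=\alpha$, the covariance of $G^{k,f}(\zeta)$ is
$$\frac1\Lambda\Big(\alpha\,\frac{\Sigma(f)}{2\pi}\int_{r_{k-1}}^{r_k}\frac{da}a+O(\ln\ln n)\Big)\longrightarrow\frac{\Sigma(f)}K .$$
The error term accounts for the ends of the chain. Covariances between different $f$ converge in the same way. So the whole finite family converges in law to a Gaussian family.

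For $m>k$ we have
$$\mathbb E|G^{m,f}(\zeta_k)-G^{m,f}(\zeta)|^2=O(\ln\ln n/\Lambda).$$
To see this, let $d=2r_k\ln n\ge|\zeta-\zeta_k|$. Ages up to $4d$ contribute $O(\ln\ln n)$ to the squared norm of the kernel. At larger ages the two kernels differ by $O(d/a^2)$, apart from the shift of the cutoffs, and these ages contribute $O(1)$ in total.

The rules are almost surely locally constant at the Gaussian limit. Hence $f_k(\zeta_k)=f_k(\zeta)$ with probability tending to one, and (6) converges in law to $y_0$. This holds along every sequence of regular points. The second moment bounds give convergence of the absolute means. They also make the other points negligible, including those with $i=n$, where $\mathbb E|u_n|=\mathbb E|z_n|=O(n\sigma)$. This proves (a). ∎

### C. The Packet Policy

Holding $|u_i|$ packets of session $i$ at their source would give twice the backlog allowed by Lemma 1. We recover this factor by *parking* downlink packets on their way. A packet for terminal $i$ that is parked in a cell $i'<i$ contributes $+1$ to $u_i$ and $-1$ to $u_{i'}$.

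**Theorem 2.** Let $g_1,g_2$ be as above. As $n\to\infty$, uniformly in $\sigma\ge\ln^{4/3}n$, there are schemes of the kind specified by $\alpha$ with
$$\bar Q\le\big(\tfrac12g_1+o(1)\big)n\sigma\sqrt\Lambda,\qquad X\le\big(\tfrac12g_2+o(1)\big)n\sigma\sqrt\Lambda .$$
Every broadcast is a single packet or the XOR of two packets.

*Proof.* Divide time into frames of length $2/\sigma$, so that each stream has $\sigma$ arrivals per frame on average. Group the frames into epochs of length $T\in[n^2,n^2+1]$. At the end of an epoch, deliver all remaining packets uncoded and restart. It suffices to analyze one epoch.

*Targets.* Take $J_i$ from Lemma 5, and let $\hat J_i(t)$ be the last integer value it has taken. Then $|\hat J_i-J_i|\le1$ and $\mathrm{TV}_T(\hat J_i)\le\mathrm{TV}_T(J_i)$. Let $\hat u_i(m)$ be the integer obtained from (1), with $\hat J$ in place of $J$, at the end of frame $m$.

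Put $S=\lfloor\sigma/2\rfloor$, so that $S$ frames last at most one unit of time. For $i<n$, let $\tilde P_i(m)$ be $\hat u_i(m)/S$ rounded toward zero. Let $\tilde P_n(m)=0$.

Place $|\tilde P_i(m)|$ tokens at $i$, with the sign of $\tilde P_i(m)$. Scan the indices upward, matching each positive token to an earlier unmatched negative token when one exists. The number of unmatched tokens is at most three times the largest absolute partial sum of the $\tilde P_i(m)$. Let $P_i(m)$ be the signed number of matched tokens at $i$. Then
$$\sum_i|\hat u_i(m)-SP_i(m)|\le C\big(n\sigma+\max_i|z_i|\big).$$
With $P_i(m)=0$ for $m\le0$, define the residual
$$e_i(m)=\hat u_i(m)-\sum_{l=0}^{S-1}P_i(m-l).$$
The preceding inequality and Lemma 5(b) give
$$\mathbb E\sum_i|e_i(m)|\le Cn\sigma\Lambda^{1/4}.\tag{7}$$

*Bad frames.* Call frame $m$ *good* if each stream has between $\sigma/2$ and $2\sigma$ arrivals in it, and for every $i$,
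$$|\hat u_i(m)-\hat u_i(m-1)|\le\sigma/8,\qquad|\tilde P_i(m)|\le\sigma/8 .$$
At the end of the first bad frame, deliver everything uncoded. Forward all later packets of the epoch uncoded on arrival.

By Lemma 5(c) and Poisson tail bounds, this happens with probability $O(n^3\sigma e^{-c\sigma})$. That is smaller than any fixed negative power of $n\sigma$. The additional energy and integrated backlog are at most $n+T$ times the number of arrivals in the epoch. By the Cauchy–Schwarz inequality their expectations are negligible. We now describe the policy while all frames are good.

*Planned moves.* At the end of frame $m$, do the following.

1. Deliver the packets that were parked in frame $m-S$.
2. For each matched pair of tokens at $i'<i$, move a downlink packet for terminal $i$ from cell $0$ to cell $i'$, and park it there.
3. Keep $e_i^+(m)$ downlink packets of session $i$ in cell $0$, and $e_i^-(m)$ uplink packets in cell $i$. Deliver all other unparked packets.

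We have $|e_i(m)-e_i(m-1)|\le3\sigma/8$ and $|P_i(m)|\le\sigma/8$. So the new arrivals, at least $\sigma/2$ per stream, suffice for this plan. At most $3\sigma$ downlink moves end in any one cell.

Let $n_i^d$ and $n_i^u$ be the planned numbers of downlink and uplink crossings of relay $i$ in the frame, with $n_{n+1}^d=n_{n+1}^u=0$. After the frame, the number of downlink packets that still have to cross relay $i$, minus the corresponding uplink number, is
$$\sum_{x\ge i}\Big(e_x(m)+\sum_{l=0}^{S-1}P_x(m-l)\Big)=\hat J_i+\sum_{x\ge i}W_x .$$
Therefore $n_i^u-n_i^d$ is the increment of $\hat J_i$ over the frame.

*Coding.* We carry out the plan with $\max(n_i^d,n_i^u)$ broadcasts of relay $i$. At the start of the epoch, put $\Gamma=\lceil3\sigma\rceil+1$ all-zero dummy uplink packets in each cell $1,\dots,n$. Uplink packets share a destination, so we treat them as interchangeable and follow only their planned counts.

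Perform the downlink moves one at a time, hop by hop. In each of its first $\min(n_i^d,n_i^u)$ broadcasts, relay $i$ XORs the downlink packet in cell $i-1$ with an uplink packet in cell $i$. Each of the two cells knows one packet and decodes the other, so the packets exchange cells.

We check that an uplink packet is always available. Suppose that relay $i$ has made $k_i$ broadcasts so far in the frame. Then $k_i-k_{i+1}\le\Gamma$, since only the current move and the moves ending in cell $i$ contribute positively. The net number of uplink packets removed from cell $i$ is
$$\min(k_i,n_i^u)-\min(k_{i+1},n_{i+1}^u)\le\max(\Gamma,\ n_i^u-n_{i+1}^u).$$
Before the moves the cell held at least $\Gamma+n_i^u-n_{i+1}^u$ uplink packets, and $n_i^u\ge n_{i+1}^u$. So its stock never becomes negative.

Finally, make the remaining uplink crossings uncoded, in the order $i=n,\dots,1$. Cell $i$ then holds $\Gamma+e_i^-(m)$ uplink packets, real or dummy.

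*Energy.* Use $\max(n_i^d,n_i^u)=\frac12(n_i^d+n_i^u)+\frac12|n_i^u-n_i^d|$. The number of broadcasts in the epoch, before the final delivery, is at most
$$\tfrac12\sum_ii\,\big(A_i^d(T)+A_i^u(T)\big)+\tfrac12\sum_i\mathrm{TV}_T(J_i).$$
The first term has mean $\lambda Tn(n+1)/2$. By Lemma 5(a), the second has mean $(\frac12g_2+o(1))Tn\sigma\sqrt\Lambda$.

*Delay.* After frame $m$, the number of parked packets is at most
$$\frac1{2S}\sum_{l=0}^{S-1}\sum_i|\hat u_i(m-l)| .$$
By Lemma 5(a) and (b), its mean over the epoch is at most $(\frac12g_1+o(1))n\sigma\sqrt\Lambda$. The rest of the backlog is at most $\sum|e_i(m)|+n\Gamma$, plus the arrivals of the current frame. By (7), its mean is $o(n\sigma\sqrt\Lambda)$.

The same bounds show that $O(n\sigma\sqrt\Lambda)$ packets remain on average at time $T$. Each costs at most $n$ broadcasts, which is negligible because $T\ge n^2$. ∎

### D. The Trade-off Function

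**Theorem 3.** In the model of Section II, as $n\to\infty$ and uniformly over $\lambda D\ge\ln^2n$,
$$\bar E_n^\alpha(D)=\frac{n(n+1)}2+(1+o(1))\,\frac{\alpha\gamma^2}{32\pi}\,\frac{n\ln n}{\lambda D}.$$
Here $\alpha=1$ for causal schemes and $\alpha=1/2$ for clairvoyant schemes.

*Proof.* For the lower bound, choose the unit of time so that $\sigma=8\lambda D/(\gamma\sqrt\Lambda)$. A scheme with mean delay at most $D$ has $\bar Q\le2n\lambda D=\frac14\gamma n\sigma\sqrt\Lambda$. Theorem 1 gives $X\ge(\frac14\gamma-o(1))n\sigma\sqrt\Lambda$. Hence
$$\bar E-\frac{n(n+1)}2=\frac{2X}{\sigma^2}\ge(1-o(1))\frac{\gamma^2n\Lambda}{16\lambda D}.$$

For the upper bound, fix $\varepsilon>0$ and take the rules of Lemma 4, so that $4g_1g_2\le(\gamma+\varepsilon)^2$. Choose the unit of time so that $\sigma=4\lambda D/((1+\varepsilon)g_1\sqrt\Lambda)$. For large $n$ this exceeds $\ln^{4/3}n$. The scheme of Theorem 2 then has $\bar Q\le2n\lambda D$, and
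$$\frac{2X}{\sigma^2}\le(1+\varepsilon+o(1))\frac{g_1g_2\,n\Lambda}{4\lambda D}\le(1+\varepsilon+o(1))\frac{(\gamma+\varepsilon)^2n\Lambda}{16\lambda D}.$$
Substitute $\Lambda=\alpha\ln n/(2\pi)$ and let $\varepsilon\to0$. ∎

## V. Numerical Results

We have no closed form for $\gamma$, but explicit barriers locate it closely. No simulation is used.

**Theorem 4.** $2\le\gamma^2\le24/11$.

*Proof.* Let $w=\sqrt{(1-q_1^2)(1-q_2^2)}$ and $\psi=\sqrt{2/(1-s)}\;w^{1-s}$. Differentiation gives
$$\psi^2\det\nabla^2\psi=4w^{-4s}\big[1+s(1-w^2)-(1-3s)q_1^2q_2^2\big].\tag{8}$$
For $s=0$, this equals $4(1-q_1^2q_2^2)\le4$.

For $s=1/12$, the inequality $|q_1q_2|\le1-w$ shows that the bracket is at least $(2-w)(1+5w)/6$. On the intervals $[0,\frac15]$, $[\frac15,\frac25]$ and $[\frac25,1]$, this concave function lies above the lines
$$\tfrac13+\tfrac43w,\qquad\tfrac49+\tfrac34w,\qquad\tfrac23+\tfrac13w,$$
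respectively, as one checks at the endpoints. All three lines are tangents of the concave function $w^{1/3}$. So (8) is at least $4$.

In both cases $\psi$ vanishes on $\partial\Omega$ and has a negative definite Hessian in $\Omega$. If $\psi-\varphi$ has a positive maximum, then $\nabla^2\psi\le\nabla^2\varphi<0$ at that point, and so $\psi^2\det\nabla^2\psi>4$. Hence $\psi\le\varphi$ for $s=0$. Exchanging the two functions gives $\varphi\le\psi$ for $s=1/12$. Evaluate at $q=0$. ∎

The table summarizes the excess energy for $n\to\infty$ and $\lambda D\ge\ln^2n$.

| Schemes | Least value of $\bar E-n(n+1)/2$ |
|---|---|
| Sessions coded separately | at least $(1-o(1))\,n^2/(144\lambda D)$ |
| Causal | $\sim c\,n\ln n/(\lambda D)$, where $0.0198<c<0.0218$ |
| Clairvoyant | $\sim\frac12c\,n\ln n/(\lambda D)$ |

The adaptation across scales affects the leading constant. With one Cauchy law at all scales, $y_0$ would be Gaussian and $4g_1g_2$ would be at least $8/\pi>2.54$, whereas $\gamma^2<2.19$.

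## VI. Conclusions

We determined the asymptotic delay-energy trade-off of a long relay chain with balanced Poisson sessions to a gateway, over all zero-error network codes with payload-independent schedules. For $\lambda D\ge\ln^2n$, the excess energy per relay is asymptotic to $\gamma^2\ln n/(32\pi\lambda D)$, and pairwise XORs attain it. Perfect prediction of the traffic is asymptotically worth the same as doubling the allowed delay.

The policy is centralized, and the model does not charge for control information. Distributed policies, unequal rates and smaller delays remain open.
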